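\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks[4]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf Scalar Forward-Backward Volterra Integral Equations:\\
Solvability under Sign Conditions and Total Positivity}
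\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
This paper concerns scalar, deterministic, coupled forward-backward Volterra integral equations
(FBVIEs, for short) whose two equations have unrelated convolution kernels, bounded or weakly singular.
The coefficients are Lipschitz and satisfy only sign conditions: the forward coefficient is
nonincreasing in the backward unknown, and the backward coefficients are nondecreasing in the forward unknown.
We prove that such a system is well-posed on every finite horizon, and has a Lipschitz decoupling field
on the path space, if both kernels are Laplace transforms of positive measures.
(When there is a terminal coupling, the two singularity exponents must add up to less than one.)
Conversely, uniqueness for all such systems forces this form of the kernels, up to a common sign.
The converse is proved when both kernels blow up at the origin, and also when both are analytic on the closed
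interval and either they coincide or neither is a finite sum of exponentials.
The main tool is total positivity, which replaces the quadratic form behind the monotonicity method.
With random coefficients, uniqueness fails for every pair of such Laplace kernels
neither of which is a multiple of one exponential.

\medskip

\noindent{\bf Keywords.}
forward-backward Volterra integral equation, completely monotone kernel, total positivity,
non-symmetric Riccati equation, decoupling field, time-inconsistent control.

\medskip

\noindent{\bf AMS subject classifications.} 45D05, 45G15, 15B48, 34A08, 49K21.

\section{Introduction}

Volterra integral equations are the standard model for a state that remembers its past inputs.
Optimality and equilibrium conditions for such a state take the form of coupled forward-backward
Volterra integral equations (FBVIEs, for short).
The following problem shows the kind of system that arises. Let the scalar state be
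\begin{equation}\label{state}
X(t)=x(t)+\int_0^tk(t-s)u(s)\,ds,\qquad t\in[0,T],
\end{equation}
where the control takes values in a compact interval $\mathbb U$. At time $t$, a control is evaluated by
\begin{equation}\label{cost}
J(t;u)=\int_t^T\ell(s-t)\Big[Q(s,X(s))+\tfrac12u(s)^2\Big]ds+\ell(T-t)Q_T(X(T)),
\end{equation}
where $Q(s,\cdot)$ and $Q_T$ are convex and $\ell$ is a discount function with $\ell(0)=1$.
For non-exponential $\ell$ the problem is time-inconsistent, and one looks for an open-loop equilibrium
as in \cite{HJZ}. A spike variation (see Example \ref{ex:ti}) gives $u=\Pi(-Y)$,
where $\Pi$ is the projection onto $\mathbb U$ and
\begin{equation}\label{equil}
\left\{\begin{aligned}
X(t)&=x(t)+\int_0^tk(t-s)\Pi(-Y(s))\,ds,\\
Y(t)&=(\ell k)(T-t)Q_T'(X(T))+\int_t^T(\ell k)(s-t)Q_x(s,X(s))\,ds.
\end{aligned}\right.
\end{equation}
The two kernels are different, so the backward equation is not the adjoint of the forward one.
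Adjointness is also lost in mean field games with Volterra dynamics \cite{FMP},
and in two-point problems with left and right fractional derivatives of different orders.
We therefore study the scalar FBVIE
\begin{equation}\label{main}
\left\{\begin{aligned}
X(t)&=x(t)+\int_0^tk_1(t-s)f(s,X(s),Y(s))\,ds,\\
Y(t)&=y(t)+k_2(T-t)h(X(T))+\int_t^Tk_2(s-t)g(s,X(s),Y(s))\,ds,
\end{aligned}\right.
\end{equation}
with no relation between $k_1$ and $k_2$. The only structure imposed on the coefficients is given by the
\emph{sign conditions}
\begin{equation}\label{sign}
f(s,x,\cdot)\ \text{is nonincreasing},\qquad g(s,\cdot,y)\ \text{and}\ h\ \text{are nondecreasing}.
\end{equation}

\medskip

When $k_1=k_2=1$ and the free terms are constant, \eqref{main} is a forward-backward differential equation.
There are two classical ways to solve such equations on a long horizon.
The first is the decoupling method of Ma, Protter, and Yong \cite{MPY}.
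In the scalar case it shows that \eqref{sign} is enough. Indeed, writing
$a=f_x$, $b=-f_y$, $c=g_x$, $d=g_y$, the slope $p$ of the decoupling field satisfies
\begin{equation}\label{scalarric}
-p'=c+(a+d)p-bp^2,\qquad p(T)=h'\ge0.
\end{equation}
Since $c\ge0$ the solution stays nonnegative, and since $b\ge0$ it cannot blow up.
Ma, Wu, Zhang, and Zhang \cite{MWZZ} built a general theory of scalar equations with random coefficients
on arguments of this type. The second way is the method of continuation \cite{HP,Yong,PW}.
It applies in every dimension, but needs a monotonicity condition.
In the scalar case, the condition of \cite{HP} adds to \eqref{sign} the requirement $(a-d)^2\le4bc$.

\medskip

For Volterra systems, Hamaguchi \cite{Ham} proved solvability on a small horizon, and
Wang, Yong, and Zhang \cite{WYZhang} recorded the case of an arbitrary horizon as open; both papers treat stochastic equations.
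The linear systems of linear-quadratic control are well understood, thanks to their symmetry \cite{AMP,HLY,WYZhou}.
Li, Wang, and Yong \cite{LWY}, whose paper is the starting point of this one, solved nonlinear deterministic FBVIEs on any horizon.
They read off a non-local monotonicity condition from the value function of a control problem and then used continuation.
They regarded decoupling as too hard, because the decoupling field lives on a path space.
More recently, Fontana, Martini, and Pham \cite{FMP} solved the linear forward-backward system of a
Volterra mean field game under either a smallness or a monotonicity condition.
These global results all rest on a nonnegative quadratic form, which ties the backward equation to the forward one
(see Subsection \ref{sub:compare}). This leaves two questions.

\medskip

(i) \emph{For which kernels do the sign conditions alone imply well-posedness?}

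\medskip

(ii) \emph{What replaces the quadratic form when the two equations are not adjoint?}

\medskip

Our answer to (i) is the class of \emph{Laplace kernels},
\begin{equation}\label{laplace}
k(t)=\int_{\R}e^{-\lambda t}\mu(d\lambda),\quad t\in(0,T],\qquad \mu\ \text{a nonnegative Borel measure}.
\end{equation}
It contains every completely monotone kernel, in particular $t^{\alpha-1}$ for $0<\alpha\le1$.
Suppose that $|k_i(t)|\le Lt^{\alpha_i-1}$ with $\alpha_i\in(0,1]$, and that $\alpha_1+\alpha_2>1$ if $h\not\equiv0$.
Theorem \ref{thm:suff} says that for any two Laplace kernels, and any Lipschitz coefficients satisfying \eqref{sign},
the system \eqref{main} is well-posed.
Theorem \ref{thm:nec} is the converse, up to a common change of sign of the kernels.
It holds if both kernels blow up at the origin. It also holds if both are analytic on $[0,T]$,
provided that they coincide or that neither is a finite sum of exponentials.
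In these two classes, the condition is therefore necessary and sufficient.

\medskip

Our answer to (ii) is \emph{total positivity}.
A finite positive sum of exponentials is the response of a chain with nearest-neighbour interactions,
forced and observed at one end. System \eqref{main} joins two such chains at their ends,
and the result is again a chain. Under \eqref{sign}, its linearized flow preserves the nonnegativity of certain minors.
As a consequence, the non-symmetric matrix version of \eqref{scalarric} has a global solution with
nonnegative \emph{entries}, and we obtain estimates that do not depend on the lengths of the chains.
In the opposite direction, uniqueness forces corresponding minors of the two resolvent kernels to have the same sign,
and this turns out to force \eqref{laplace}.

\medskip

Several ingredients are classical. The representation of exponential sums by Jacobi matrices goes back to Stieltjes
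(see \cite{Akh}), and approximation by such sums is used in Volterra control in \cite{AMP}.
That cooperative tridiagonal systems preserve nonnegative minors is due to Loewner \cite{Loe} and Schwarz \cite{Sch};
see also \cite{MS}. The alternating signs in Lemma \ref{lem:ric} are the usual way to
embed totally nonnegative matrices in a Grassmannian \cite{Pos}.
The total positivity of Hankel operators with completely monotone kernels is known in systems theory \cite{GS},
and the splitting of a Fredholm equation into two Volterra equations is in the spirit of \cite{GK}.
What appears to be new is the treatment of a forward-backward system as a single chain,
the resulting estimate, and the converse.

\medskip

Section \ref{sec:pre} contains the assumptions and the main results.
Well-posedness is proved in Section \ref{sec:well}.
Section \ref{sec:nec} proves the converse and treats random coefficients.
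Two examples are worked out in Section \ref{sec:ex}.

\section{Preliminaries and the main results}\label{sec:pre}

Fix $T>0$ and $L>0$. We use the following assumptions.

\medskip

\noindent{\bf(A1)} The kernels $k_1,k_2:(0,T]\to\R$ are continuous, and
$|k_i(t)|\le Lt^{\alpha_i-1}$ for some $\alpha_1,\alpha_2\in(0,1]$.

\medskip

\noindent{\bf(A2)} The functions $f,g:[0,T]\times\R^2\to\R$ are measurable and $L$-Lipschitz in each of
the last two variables, and $f(\cdot,0,0)$, $g(\cdot,0,0)$ are bounded.
The function $h:\R\to\R$ is $L$-Lipschitz. The sign conditions \eqref{sign} hold.
If $h\not\equiv0$, then $\alpha_1+\alpha_2>1$.

\medskip

The last requirement makes $k_1k_2$ integrable, so that the terminal term of $Y$ makes a finite contribution to $X(T)$.
Fix any $\gamma\in[0,\alpha_1)$, with $\gamma>1-\alpha_2$ if $h\not\equiv0$.
Let $\cB$ be the Banach space of pairs $(X,Y)\in C([0,T])\times C([0,T))$ with finite norm
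\[
\|(X,Y)\|=\|X\|_\infty+\|Y\|_\gamma,\qquad \|Y\|_\gamma=\sup_{0\le t<T}(T-t)^\gamma|Y(t)|.
\]
In Sections \ref{sec:pre} and \ref{sec:well}, $C$ denotes a constant depending only on $L,T,\alpha_1,\alpha_2,\gamma$.

\begin{theorem}\label{thm:suff}
Let {\rm(A1)} and {\rm(A2)} hold, and let $k_1,k_2$ be Laplace kernels.
Then for every $(x,y)\in\cB$, FBVIE \eqref{main} has a unique solution $(X,Y)\in\cB$.
The solutions for two pairs of free terms satisfy
\begin{equation}\label{stab}
\|(X-\bar X,Y-\bar Y)\|\le C\|(x-\bar x,y-\bar y)\|.
\end{equation}
\end{theorem}

Replacing $Y$ by $-Y$ shows that the same is true if $-k_1,-k_2$ are Laplace kernels.
To describe the decoupling field, we use the auxiliary function of \cite{VZ,WYZhang,LWY}:
\[
\cX(r,t)=x(r)+\int_0^tk_1(r-s)f(s,X(s),Y(s))\,ds,\qquad 0\le t\le r\le T.
\]

\begin{corollary}\label{cor:field}
Under the assumptions of Theorem \ref{thm:suff}, there are maps $\Theta(t,\cdot):C([t,T])\to\R$, $t\in[0,T)$,
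which do not depend on $x$, such that
\[
Y(t)=\Theta(t,\cX(\cdot,t)),\qquad
|\Theta(t,\omega)-\Theta(t,\bar\omega)|\le C(T-t)^{-\gamma}\|\omega-\bar\omega\|_\infty .
\]
\end{corollary}

The converse uses only linear systems:
\begin{equation}\label{lin}
\left\{\begin{aligned}
X(t)&=\varphi(t)+\int_0^tk_1(t-s)\big[a(s)X(s)-b(s)Y(s)\big]ds,\\
Y(t)&=\psi(t)+\kappa k_2(T-t)X(T)+\int_t^Tk_2(s-t)\big[c(s)X(s)+d(s)Y(s)\big]ds.
\end{aligned}\right.
\end{equation}
The sign conditions now read $b,c,\kappa\ge0$. Consider the following property of the pair $(k_1,k_2)$.

\medskip

\noindent{\bf(U)} For all $a,b,c,d\in C([0,T])$ with $b,c\ge0$, the only continuous solution of \eqref{lin}
with $\varphi=\psi=0$ and $\kappa=0$ is the zero solution.

\begin{theorem}\label{thm:nec}
Let {\rm(A1)} and one of the following hold:
\begin{itemize}
\item[\rm(a)] $|k_1(t)|\to\infty$ and $|k_2(t)|\to\infty$ as $t\downarrow0$;
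\item[\rm(b)] $k_1,k_2$ are real-analytic on $[0,T]$, and either $k_1=k_2$ or neither is a finite
linear combination of real exponentials;
\item[\rm(c)] one of $k_1,k_2$ is an unbounded Laplace kernel.
\end{itemize}
Then {\rm(U)} holds if and only if $(k_1,k_2)$ or $(-k_1,-k_2)$ is a pair of Laplace kernels.
\end{theorem}

\begin{remark}
Laplace kernels are analytic on $(0,T)$. Hence (U) fails for $k_1=k_2=t^{-1/2}+\phi(t)$
whenever $\phi\in C_c^\infty(0,T)$ is nonzero, however small it is.
So positivity, monotonicity and convexity of the kernels are not enough.
Case (c) puts no condition beyond (A1) on the other kernel.
It shows that no further kernel can be added to the class in Theorem \ref{thm:suff}.
\end{remark}

\begin{remark}
Without memory, the sign conditions also suffice for random coefficients \cite{MWZZ}.
Proposition \ref{prop:random} shows that this is false once both Laplace kernels have genuine memory.
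The restriction to deterministic coefficients in Theorem \ref{thm:suff} is therefore essential.
\end{remark}

We finish this section with some facts on resolvents. Let $k$ be continuous on $(0,T]$ with
$|k(t)|\le Lt^{\alpha-1}$, and let $a\in L^\infty(0,T)$. For $0\le s<t\le T$ put
\[
R_a=\sum_{m\ge0}R^{(m)},\qquad R^{(0)}(t,s)=k(t-s),\qquad
R^{(m+1)}(t,s)=\int_s^tk(t-u)a(u)R^{(m)}(u,s)\,du.
\]
By induction,
$|R^{(m)}(t,s)|\le\|a\|_\infty^m(L\Gamma(\alpha))^{m+1}(t-s)^{(m+1)\alpha-1}/\Gamma((m+1)\alpha)$.
Working term by term, we obtain the following.
\begin{itemize}
\item[(R1)] $R_a$ is continuous on $\{s<t\}$, and $|R_a(t,s)|\le C(t-s)^{\alpha-1}$ if $|a|\le L$.
\item[(R2)] $R_a(t,s)=k(t-s)$ if $a=0$ on $(s,t)$. If $a_n\to a$ boundedly and almost everywhere,
then $R_{a_n}(t,s)\to R_a(t,s)$.
\item[(R3)] The map $a\mapsto R_a(t,s)$ is real-analytic on each finite-dimensional subspace of $L^\infty(0,T)$, and
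\[
\frac{d}{d\theta}R_{a+\theta\phi}(t,s)\Big|_{\theta=0}=\int_s^tR_a(t,u)\phi(u)R_a(u,s)\,du.
\]
\end{itemize}
We write $R^i_a$ when $k=k_i$. Summing the Neumann series shows that \eqref{lin} is equivalent to
\begin{equation}\label{res}
\left\{\begin{aligned}
X(t)&=\tilde\varphi(t)-\int_0^tR^1_a(t,s)b(s)Y(s)\,ds,\\
Y(t)&=\tilde\psi(t)+\kappa R^2_d(T,t)X(T)+\int_t^TR^2_d(u,t)c(u)X(u)\,du,
\end{aligned}\right.
\end{equation}
where $\tilde\varphi(t)=\varphi(t)+\int_0^tR_a^1(t,s)a(s)\varphi(s)ds$ and
$\tilde\psi(t)=\psi(t)+\int_t^TR^2_d(u,t)d(u)\psi(u)du$.
Eliminating $X$ leads to a Fredholm equation for $Y$ with kernel $N(t,s)b(s)$, where
\begin{equation}\label{N}
N(t,s)=\kappa R^2_d(T,t)R^1_a(T,s)+\int_{t\vee s}^TR^2_d(u,t)c(u)R^1_a(u,s)\,du.
\end{equation}

\section{Well-posedness}\label{sec:well}

\subsection{Find a totally positive structure}

We write $e$ for the first coordinate vector of any $\R^n$. Thus $ee^\top$ is a matrix,
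possibly rectangular, whose only nonzero entry is a $1$ in the upper left corner.
Inequalities between matrices are meant entrywise.
A \emph{chain matrix} is a tridiagonal matrix whose off-diagonal entries are nonnegative.

\begin{lemma}\label{lem:chain}
Let $k$ be a Laplace kernel with $k(t)\le Lt^{\alpha-1}$. There are kernels $k^n$ with $0\le k^n\le k$ and
\begin{equation}\label{approx}
\lim_{n\to\infty}\ \sup_{0<t\le T}t^{1-\beta}|k^n(t)-k(t)|=0\qquad\text{for every }\beta<\alpha,
\end{equation}
each of which has the form
\begin{equation}\label{jacobi}
t\mapsto w\,e^\top\exp(tJ)\,e,\qquad w\ge0,\quad J\ \text{a symmetric chain matrix}.
\end{equation}
\end{lemma}

\begin{proof}
The measure $\mu$ in \eqref{laplace} is finite on compact sets. Put
$k^n(t)=\int_{[-n,n]}\exp(-t\lceil n\lambda\rceil/n)\mu(d\lambda)$. Then
\[
0\le k(t)-k^n(t)\le \frac Tn\,k(t)+\int_{|\lambda|>n}\exp(-\lambda t)\mu(d\lambda).
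\]
The last integral is convex in $t$ and tends to $0$ pointwise, hence uniformly on each $[\eps,T]$.
On $(0,\eps)$ we have $t^{1-\beta}|k^n-k|\le L\eps^{\alpha-\beta}$. This proves \eqref{approx}.

If $k^n=0$, take $w=0$. Otherwise $k^n(t)=w\int\exp(tz)\nu(dz)$, where $w>0$ and $\nu$ is a probability measure with finite support.
Let $J$ be the matrix of multiplication by $z$ on $L^2(\nu)$, in the basis of orthonormal polynomials
with positive leading coefficients. By the three-term recurrence, $J$ is a symmetric chain matrix.
The first basis vector is the constant $1$, which gives \eqref{jacobi}.
\end{proof}

For kernels of the form \eqref{jacobi}, the analogue of \eqref{scalarric} is a Riccati equation
for a rectangular matrix $P$. The $(i,j)$ entry of its quadratic term is $-bP_{i1}P_{1j}$,
which need not vanish when $P_{ij}=0$. So the barrier argument for \eqref{scalarric} cannot be applied entry by entry.
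It can be applied to all minors at once.

\begin{lemma}\label{lem:ric}
Let $A_1(\cdot)$ and $A_2(\cdot)$ be bounded measurable functions with values in the chain matrices of sizes $n$ and $n'$.
Let $b,c\ge0$ be bounded and measurable, and let $\kappa\ge0$. Then
\begin{equation}\label{ric}
-P'=A_2P+PA_1+c\,ee^\top-b\,Pee^\top P,\qquad P(T)=\kappa\,ee^\top,
\end{equation}
has an absolutely continuous solution $P:[0,T]\to\R^{n'\times n}$, and $P(t)\ge0$ for all $t$.
\end{lemma}

\begin{proof}
Let $U(t)\in\R^{n\times n}$ and $V(t)\in\R^{n'\times n}$ solve the linear system
\[
U'=A_1U-b\,ee^\top V,\qquad V'=-A_2V-c\,ee^\top U,\qquad U(T)=I,\quad V(T)=\kappa\,ee^\top.
\]
If $U$ is invertible on $[0,T]$, then $P=VU^{-1}$ solves \eqref{ric}.

Define an orthogonal matrix $\Sigma$ by $(\Sigma\xi)_l=(-1)^{n-l}\xi_{n+1-l}$.
It reverses the coordinates and alternates their signs. In particular, $\Sigma e$ is the last coordinate vector,
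and $-\Sigma A_1\Sigma^\top$ is a chain matrix. Put
\[
F=\begin{pmatrix}\Sigma U\Sigma^\top\\ V\Sigma^\top\end{pmatrix},\qquad
\mathbb A=\begin{pmatrix}-\Sigma A_1\Sigma^\top& b\,(\Sigma e)e^\top\\ c\,e(\Sigma e)^\top&A_2\end{pmatrix}.
\]
Then $-F'=\mathbb AF$. The off-diagonal blocks of $\mathbb A$ contribute only the entries
$\mathbb A_{n,n+1}=b$ and $\mathbb A_{n+1,n}=c$. Hence $\mathbb A$ is a chain matrix of size $n+n'$.

For an $n$-element set $S\subset\{1,\dots,n+n'\}$, let $m_S$ be the determinant of the rows of $F$ indexed by $S$,
in increasing order. Differentiating row by row gives
\begin{equation}\label{plucker}
-m_S'=\Big(\sum_{i\in S}\mathbb A_{ii}\Big)m_S
+\sum_{i\in S}\ \sum_{j\notin S,\ |j-i|=1}\mathbb A_{ij}\,m_{(S\setminus\{i\})\cup\{j\}}.
\end{equation}
No signs appear, because replacing a row by an adjacent row outside $S$ keeps the rows in order.
Let $S_0=\{1,\dots,n\}$. At time $T$ we have $m_{S_0}=1$ and $m_{\{1,\dots,n-1,n+1\}}=\kappa$, and all other $m_S$ vanish.
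In reversed time, \eqref{plucker} is a linear system with nonnegative off-diagonal coefficients and nonnegative initial data.
Therefore $m_S\ge0$ for every $S$, and
\[
\det U(t)=m_{S_0}(t)\ge\exp\Big(\int_t^T\sum_{i\le n}\mathbb A_{ii}(s)\,ds\Big)>0.
\]
So $P$ exists on $[0,T]$. Multiplying $F$ on the right by $\Sigma U^{-1}\Sigma^\top$, we see that all
$n\times n$ minors of $\binom{I}{P\Sigma^\top}$ are nonnegative.
The minor with rows $(S_0\setminus\{l\})\cup\{n+i\}$ equals
$(-1)^{n-l}(P\Sigma^\top)_{il}=P_{i,n+1-l}$. Hence $P\ge0$.
\end{proof}

\subsection{Comparison with the non-local monotonicity condition}\label{sub:compare}

Consider the simplest system with two kernels, both smooth and nonzero:
\[
X(t)=x(t)-\int_0^tk_1(t-s)\int_s^Tk_2(r-s)\tilde Y(r)\,dr\,ds,\qquad \tilde Y(t)=X(t).
\]
It has the form studied in \cite{LWY}. With $Y(t)=\int_t^Tk_2(r-t)\tilde Y(r)dr$,
it is also \eqref{main} with $f=-y$, $g=x$ and $h=0$.
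Apply the non-local monotonicity condition of \cite{LWY} at time $0$ to two pairs of paths with the same forward component.
It requires
\[
\Big(\int_0^Tk_1(s)v(s)\,ds\Big)\Big(\int_0^Tk_2(s)v(s)\,ds\Big)\ge0\qquad\text{for all }v\in C([0,T]),
\]
which holds only if $k_2$ is a positive multiple of $k_1$.
Theorem \ref{thm:suff} allows unrelated and singular kernels, and unrelated $f_x$ and $g_y$.
On the other hand, \cite{LWY} allows vector unknowns and kernels that are not of convolution type.
Neither result contains the other.

\subsection{A priori estimate and uniqueness}

\begin{proposition}\label{prop:est}
Let $k_1,k_2$ be Laplace kernels satisfying {\rm(A1)}. Let $a,b,c,d$ be measurable, with
$|a|,|d|\le L$ and $0\le b,c,\kappa\le L$, and let $\kappa=0$ unless $\gamma>1-\alpha_2$.
If $(\varphi,\psi)\in\cB$ and $(X,Y)\in\cB$ solves \eqref{lin}, then
$\|(X,Y)\|\le C\|(\varphi,\psi)\|$.
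\end{proposition}

\begin{proof}
In Steps 1--3 we assume that $k_i(t)=w_ie^\top\exp(tJ_i)e$, as in \eqref{jacobi}.

\medskip

\emph{Step 1. Factorization.} By \eqref{res} and (R1),
\begin{equation}\label{fred}
Y(t)+\int_0^TN(t,s)b(s)Y(s)\,ds=\Psi(t),\qquad \|\Psi\|_\gamma\le C\|(\varphi,\psi)\|,
\end{equation}
where $\Psi(t)=\tilde\psi(t)+\kappa R_d^2(T,t)\tilde\varphi(T)+\int_t^TR_d^2(u,t)c(u)\tilde\varphi(u)du$.
Consider the symmetric chain matrices
\[
A_1=J_1+w_1a\,ee^\top,\qquad A_2=J_2+w_2d\,ee^\top,
\]
and let $\Phi_i(t,s)$, $s\le t$, be their transition matrices.
Then $\Phi_i\ge0$, and Duhamel's formula gives $R^1_a=w_1e^\top\Phi_1e$ and $R^2_d=w_2e^\top\Phi_2e$.
Let $P$ be given by Lemma \ref{lem:ric}, with $(b,c,\kappa)$ replaced by $(w_1b,w_2c,w_2\kappa)$.
Define vector functions $\xi,\eta$ by
\begin{align*}
\xi'&=A_1\xi+w_1bY\,e, & \xi(0)&=0,\\
-\eta'&=A_2\eta+w_2c\,ee^\top\xi, & \eta(T)&=w_2\kappa\,ee^\top\xi(T).
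\end{align*}
Then $e^\top\eta$ is the integral in \eqref{fred}, so $Y+e^\top\eta=\Psi$.
Set $Z=Y+e^\top P\xi$ and $\zeta=\eta-P\xi$. The Riccati equation gives
\[
-\zeta'=A_2\zeta+w_1bZ\,Pe,\qquad \zeta(T)=0,\qquad Z+e^\top\zeta=\Psi.
\]
Solving for $\zeta$ and $\xi$, we obtain two Volterra equations:
\begin{equation}\label{factor}
Z(t)+\int_t^T\Lambda(t,s)b(s)Z(s)\,ds=\Psi(t),\qquad
Y(t)+\int_0^t\Lambda(t,s)b(s)Y(s)\,ds=Z(t),
\end{equation}
where
\[
\Lambda(t,s)=w_1\,e^\top\Phi_2(r,t)^\top P(r)\,\Phi_1(r,s)\,e,\qquad r=t\vee s.
\]

\emph{Step 2. The factors are dominated by $N$.} Duhamel's formula for $P$ reads
\begin{align*}
P(r)={}&w_2\kappa\,\Phi_2(T,r)^\top ee^\top\Phi_1(T,r)\\
&+\int_r^T\Phi_2(u,r)^\top\big[w_2c\,ee^\top-w_1b\,Pee^\top P\big](u)\,\Phi_1(u,r)\,du.
\end{align*}
Since $P,\Phi_1,\Phi_2\ge0$, dropping the quadratic term increases every entry. Comparing with \eqref{N}, we get
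\begin{equation}\label{dom}
0\le\Lambda(t,s)\le N(t,s).
\end{equation}
The sizes of $J_1$ and $J_2$ play no further role.

\medskip

\emph{Step 3. Estimates.} By (R1), the first term of \eqref{N} is at most $C(T-t)^{-\gamma}(T-s)^{\alpha_1-1}$.
The second is at most $C(t-s)^{\alpha_1-1}$ if $s<t$, and at most $C(s-t)^{\alpha_2-1}(T-s)^{\alpha_1}$ if $t<s$.
With $\delta=\min\{\alpha_1-\gamma,\alpha_2\}>0$, it follows from \eqref{dom} that
\[
\Lambda_\gamma(t,s):=(T-t)^\gamma\Lambda(t,s)b(s)(T-s)^{-\gamma}\le C\big[(T-s)^{\delta-1}+|t-s|^{\delta-1}\big].
\]
Hence $[0,T]$ can be cut into $m\le C$ intervals $I$ such that $\int_I\Lambda_\gamma(t,s)ds\le\frac12$ for all $t$.
Let $z_j$ be the supremum of $(T-t)^\gamma|Z(t)|$ on the $j$-th interval from the right.
It is finite because $Z-Y$ is bounded. The first equation in \eqref{factor} gives
$z_j\le\|\Psi\|_\gamma+\frac12\sum_{i\le j}z_i$, so $\|Z\|_\gamma\le2^m\|\Psi\|_\gamma$.
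Proceeding from the left, the second equation gives $\|Y\|_\gamma\le2^m\|Z\|_\gamma$ in the same way.
Finally, \eqref{res} and $(T-s)^{-\gamma}\le(t-s)^{-\gamma}$ give
$\|X\|_\infty\le C(\|\varphi\|_\infty+\|Y\|_\gamma)$.

\medskip

\emph{Step 4. General kernels.} Take $k_i^n$ from Lemma \ref{lem:chain}. They satisfy (A1) with the same constants.
Choose $\beta_1\in(\gamma,\alpha_1)$ and $\beta_2\in(0,\alpha_2)$, with $\beta_2>1-\gamma$ if $\kappa\ne0$.
Then $|k_i-k_i^n|(t)\le\eps_nt^{\beta_i-1}$ with $\eps_n\to0$.
The given pair $(X,Y)$ solves \eqref{lin} with kernels $k_i^n$ and free terms $\varphi+\varphi_n$, $\psi+\psi_n$, where
\begin{align*}
\varphi_n(t)&=\int_0^t(k_1-k_1^n)(t-s)\,[aX-bY](s)\,ds,\\
\psi_n(t)&=\kappa(k_2-k_2^n)(T-t)X(T)+\int_t^T(k_2-k_2^n)(s-t)\,[cX+dY](s)\,ds.
\end{align*}
The brackets are bounded by a multiple of $(T-s)^{-\gamma}$, so $\|(\varphi_n,\psi_n)\|=O(\eps_n)$.
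Apply Steps 1--3 and let $n\to\infty$.
\end{proof}

Write \eqref{main} as $\mathbf v-\cT\mathbf v=(x,y)$, where $\mathbf v=(X,Y)$.
By (A1), (A2) and the choice of $\gamma$, the operator $\cT$ maps $\cB$ into itself and is Lipschitz, say with constant $L_0$.
(Continuity in $t$ of the integrals follows by cutting the kernels off near $0$.)
For $\mathbf v,\bar{\mathbf v}\in\cB$ and $\theta\in[0,1]$, the difference $\mathbf v-\bar{\mathbf v}$ solves \eqref{lin}
with $(\varphi,\psi)=(I-\theta\cT)\mathbf v-(I-\theta\cT)\bar{\mathbf v}$ and
\[
a=\theta\,\frac{f(\cdot,X,Y)-f(\cdot,\bar X,Y)}{X-\bar X},\qquad
b=-\theta\,\frac{f(\cdot,\bar X,Y)-f(\cdot,\bar X,\bar Y)}{Y-\bar Y}.
\]
Here $0/0=0$, and $c,d,\kappa$ are $\theta$ times the difference quotients of $g$ in $x$, of $g$ in $y$, and of $h$.
By (A2), Proposition \ref{prop:est} applies. Thus
\begin{equation}\label{inj}
\|\mathbf v-\bar{\mathbf v}\|\le C\,\|(I-\theta\cT)\mathbf v-(I-\theta\cT)\bar{\mathbf v}\|,\qquad\theta\in[0,1].
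\end{equation}

\subsection{Existence}

With \eqref{inj} in hand, the continuation argument of \cite{HP,Yong,PW} needs no monotonicity condition.

\begin{proof}[Proof of Theorem \ref{thm:suff}]
Uniqueness and \eqref{stab} follow from \eqref{inj} with $\theta=1$.
Suppose that $I-\theta\cT$ is onto, which is true for $\theta=0$. By \eqref{inj} it has a $C$-Lipschitz inverse.
If $|\theta'-\theta|CL_0\le\frac12$, then
\[
\mathbf v\mapsto(I-\theta\cT)^{-1}\big[(x,y)+(\theta'-\theta)\cT\mathbf v\big]
\]
is a contraction on $\cB$, and its fixed point solves $(I-\theta'\cT)\mathbf v=(x,y)$.
So $I-\theta'\cT$ is onto, and we reach $\theta'=1$ in finitely many steps.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:field}]
Given $t<T$ and $\omega\in C([t,T])$, extend $\omega$ to $[0,t]$ by the constant $\omega(t)$.
Solve \eqref{main} with $x$ replaced by $\omega$, and with $f$ and $g$ set to zero before time $t$.
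Let $\Theta(t,\omega)$ be the value of the backward component at $t$. The Lipschitz bound follows from \eqref{stab}.
When $\omega=\cX(\cdot,t)$, the original solution satisfies the modified equations on $[t,T]$,
and these equations define its extension to $[0,t)$ explicitly. Uniqueness gives $Y(t)=\Theta(t,\cX(\cdot,t))$.
\end{proof}

\section{Necessity}\label{sec:nec}

Throughout this section (A1) holds. We use three classical theorems.
\begin{itemize}
\item \emph{Fredholm's theorem} \cite[Chapter 24]{Lax}. For $K\in C([0,\tau]^2)$, the series
\[
\mathcal D(z)=1+\sum_{m\ge1}\frac{z^m}{m!}\int_{[0,\tau]^m}\det[K(r_i,r_j)]_{i,j\le m}\,dr
\]
is entire. If $\mathcal D(z)=0$, then $Y+z\int_0^\tau K(\cdot,s)Y(s)ds=0$ has a nonzero continuous solution.
\item \emph{The Bernstein--Widder theorem} \cite[Chapter VI, \S21]{Wid}.
If $k$ is continuous on $(0,T)$ and every matrix $[k(u_i+u_j)]$ with $u_i\in(0,T/2)$ is positive semidefinite,
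then \eqref{laplace} holds on $(0,T)$. If $k$ is continuous at $T$, it holds there too, by monotone and dominated convergence.
\item \emph{Landau's theorem} \cite[Chapter II, \S5]{Wid}. If the Laplace transform of a nonnegative measure
on a half-line has a finite abscissa of convergence, then this real point is a singularity of the transform.
\end{itemize}

\subsection{Uniqueness forces minors of equal sign}

\begin{lemma}\label{lem:fred}
Let $K\in C([0,\tau]^2)$ satisfy $\det[K(s_j,s_l)]<0$ for some $s_1,\dots,s_n\in(0,\tau)$.
Then there are a nonnegative $b\in C_c(0,\tau)$ and a nonzero $Y_0\in C([0,\tau])$ with
$Y_0+\int_0^\tau K(\cdot,s)b(s)Y_0(s)ds=0$.
\end{lemma}

\begin{proof}
Choose $\beta>0$ so large that $\det(I+\beta[K(s_j,s_l)])<0$.
Take nonnegative $b_\eps\in C_c(0,\tau)$ converging weakly to $\beta\sum_j\delta_{s_j}$, and let $\mathcal D_\eps$
be the Fredholm series of $K(t,s)b_\eps(s)$.
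The $m$-th term of $\mathcal D_\eps(1)$ tends to the sum of the principal $m\times m$ minors of $\beta[K(s_j,s_l)]$.
Hadamard's inequality gives a summable majorant, so $\mathcal D_\eps(1)\to\det(I+\beta[K(s_j,s_l)])<0$.
Since $\mathcal D_\eps(0)=1$, for small $\eps$ there is a zero $z\in(0,1)$. Take $b=zb_\eps$.
\end{proof}

Let $\cC_n$ be the convex set of configurations
\[
q:\qquad 0<s_n<\dots<s_1<t_1<\dots<t_n<T,
\]
and put $D^i_a(q)=\det[R^i_a(t_j,s_l)]_{j,l\le n}$.

\begin{lemma}\label{lem:minors}
If {\rm(U)} holds, then
\begin{equation}\label{coh}
D_a^1(q)\,D_d^2(q)\ge0\qquad\text{for all }n\ge1,\ q\in\cC_n,\ a,d\in L^\infty(0,T).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that the product is negative. By (R2) we may assume that $a,d$ are continuous.
Fix $\tau\in(s_1,t_1)$. For a nonnegative $c\in C_c(\tau,T)$ and $\kappa=0$, the kernel \eqref{N} is continuous on $[0,\tau]^2$.
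As $c$ tends weakly to $\sum_j\delta_{t_j}$, the determinant $\det[N(s_j,s_l)]$ tends to $D_d^2(q)D_a^1(q)$.
Fix $c$ for which it is negative, and take $b,Y_0$ from Lemma \ref{lem:fred} with $K=N$. Extend $bY_0$ by zero and put
\begin{equation}\label{null}
X(t)=-\int_0^tR_a^1(t,s)b(s)Y_0(s)\,ds,\qquad Y(t)=\int_t^TR^2_d(u,t)c(u)X(u)\,du.
\end{equation}
Then $Y=Y_0$ on $[0,\tau]$. So $(X,Y)$ is a nonzero continuous solution of \eqref{res} with zero free terms,
contrary to (U).
\end{proof}

Condition \eqref{coh} is symmetric in the two kernels.
It is also invariant under $(k_1,k_2)\mapsto(-k_1,-k_2)$, because the resolvent of $(-k,a)$ is minus that of $(k,-a)$.
For $0\le u_1<\dots<u_n<T/2$, write
\[
G^i(u_1,\dots,u_n)=\det[k_i(u_j+u_l)]_{j,l\le n}.
\]
If $u_1>0$, this equals $D_0^i(q)$ for the \emph{symmetric configuration} $t_j=T/2+u_j$, $s_j=T/2-u_j$.
If $G^i\ge0$ whenever $u_1>0$, then these symmetric matrices have nonnegative principal minors,
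and $k_i$ is a Laplace kernel by the Bernstein--Widder theorem.

\subsection{Singular kernels}

Under \eqref{coh}, minors can change sign only at a configuration where, for one of the kernels,
they vanish for every choice of the coefficient. For singular kernels there is no such configuration.

\begin{lemma}\label{lem:nondeg}
Let $k$ be one of the kernels, and suppose that $|k(t)|\to\infty$ as $t\downarrow0$.
For every $n\ge1$ and $q\in\cC_n$ there is $a\in L^\infty(0,T)$ with $D_a(q)\ne0$.
\end{lemma}

\begin{proof}
We use induction on $n$. Let $H_a=[R_a(t_j,s_l)]_{2\le j,l\le n}$.
By the induction hypothesis, $\det H_a\ne0$ for some $a$. (For $n=1$, set $\det H_a=1$ and omit the term containing $H_a^{-1}$ below.)
For such $a$, and $s_1\le s<t\le t_1$, define the Schur complement
\[
S_a(t,s)=R_a(t,s)-\sum_{l,j\ge2}R_a(t,s_l)\,(H_a^{-1})_{lj}\,R_a(t_j,s).
\]
Then $D_a(q)=S_a(t_1,s_1)\det H_a$. Write $s\to t$ if there is an $a$ with $\det H_a\ne0$ and $S_a(t,s)\ne0$.
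We must show that $s_1\to t_1$.

\emph{The relation holds locally.} Fix $\tau\in[s_1,t_1]$. By (R2), we can choose $a$ vanishing near $\tau$ with $\det H_a\ne0$.
For $s<t$ near $\tau$ we then have $S_a(t,s)=k(t-s)+O(1)$. So $s\to t$ whenever $s<t$ are both close enough to $\tau$.

\emph{The relation is transitive.} Let $s\to\tau$ and $\tau\to t$.
The three functions $\det H_a$, $S_a(t,\tau)\det H_a$ and $S_a(\tau,s)\det H_a$ are minors of $R_a$.
By (R3) they are analytic on the span of the two coefficients witnessing the relations, and none of them vanishes identically there.
Choose $a$ at which all three are nonzero.
Let $\phi$ be supported in $(s,t)$. By (R3), each entry $R_a(t',s')$ occurring in $S_a(t,s)$
has derivative $\int_s^tR_a(t',u)\phi(u)R_a(u,s')du$ in the direction $\phi$. Inserting this in the definition of $S_a$ gives
\[
\frac d{d\theta}S_{a+\theta\phi}(t,s)\Big|_{\theta=0}=\int_s^tS_a(t,u)\phi(u)S_a(u,s)\,du.
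\]
This is nonzero when $\phi$ is the indicator of a small neighbourhood of $\tau$.
Hence $S_{a+\theta\phi}(t,s)\ne0$ for some small $\theta$, and $s\to t$.

By compactness, consecutive points of a fine enough partition of $[s_1,t_1]$ are related. Transitivity gives $s_1\to t_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}, cases {\rm(a)} and {\rm(c)}]
In all three cases the ``if'' part follows from Theorem \ref{thm:suff}. So assume (U), and hence \eqref{coh}.

In case (a), we may assume that $k_1(0+)=+\infty$. Fix $q\in\cC_n$.
By Lemma \ref{lem:nondeg}, each of the families $\{D^1_a(q)\}_a$ and $\{D_d^2(q)\}_d$ has a nonzero member.
By \eqref{coh}, all nonzero members of both families have one sign $\sigma(q)$.
Since $D_a^1$ is continuous in $q$, the function $\sigma$ is locally constant, hence constant on $\cC_n$.
Let $q^\circ$ be $q$ with $s_1,t_1$ removed. As $s_1$ and $t_1$ approach a common point of $(s_2,t_2)$,
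\[
D_0^1(q)=k_1(t_1-s_1)D_0^1(q^\circ)+O(1).
\]
By induction, $D^1_0$ is positive somewhere on each $\cC_n$. Thus $\sigma=+1$, so $G^1,G^2\ge0$,
and both kernels are Laplace kernels.

In case (c), let $k_1$ be the unbounded Laplace kernel. Its measure has infinite support.
A nonzero finite sum of real exponentials has finitely many real zeros, so the matrices $[k_1(u_j+u_l)]$ are positive definite.
Thus $G^1>0$, and \eqref{coh} gives $G^2\ge0$.
\end{proof}

\subsection{Analytic kernels}

We first exclude kernels that vanish at the origin.

\begin{lemma}\label{lem:vanish}
Suppose that $k_1(t)\sim c_0t^{\alpha-1}/\Gamma(\alpha)$ as $t\downarrow0$, with $c_0\ne0$ and $\alpha>1$,
and that $k_2(t)\ne0$ for all small $t>0$. Then \eqref{coh} fails for $n=1$.
\end{lemma}

\begin{proof}
Let $k(t)=t^{\alpha-1}/\Gamma(\alpha)$, and let $\rho$ solve $\rho=k-k*\rho$ on $(0,\infty)$.
If $\rho\ge0$, then $\rho\le k$, and the Laplace transform $1/(1+z^\alpha)$ of $\rho$ is convex for $z>0$.
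This is false near $z=0$. So $\rho(t_0)<0$ for some $t_0>0$.

For the constant $a=-1/(c_0\eps^\alpha)$, scaling gives $R_a^1(s+\eps t,s)=c_0\eps^{\alpha-1}\rho_\eps(t)$.
Here $\rho_\eps=k_\eps-k_\eps*\rho_\eps$ and $k_\eps(t)=k_1(\eps t)/(c_0\eps^{\alpha-1})$.
As $\eps\downarrow0$, we have $k_\eps\to k$, and hence $\rho_\eps\to\rho$, uniformly on $(0,t_0]$.
So for small $\eps$, $R_a^1$ and $R_0^1$ have opposite signs at $(s+\eps t_0,s)$, while $k_2(\eps t_0)\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}, case {\rm(b)}]
Assume \eqref{coh}. The case $k_1=k_2=0$ is trivial, and otherwise neither kernel is identically zero.
By Lemma \ref{lem:vanish}, $k_1(0)k_2(0)\ne0$. By \eqref{coh} with $n=1$, we may assume that $k_1(0),k_2(0)>0$.
For either kernel $k$ and $j\ge1$, put
\[
M_j=[k^{(p+l)}(0)]_{0\le p,l<j},\quad \Delta_j=\det M_j,\quad v_j(u)=(k^{(p)}(u))_{0\le p<j},
\]
\[
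E_j(u)=\det\begin{pmatrix}M_j&v_j(u)\\ v_j(u)^\top&k(2u)\end{pmatrix},\qquad E_0(u)=k(2u).
\]
A superscript $1$ or $2$ indicates the kernel. Subtracting Taylor polynomials in the last row and column gives
\begin{equation}\label{taylor}
E_j(u)=\Delta_{j+1}\,u^{2j}/(j!)^2+o(u^{2j}),\qquad u\downarrow0.
\end{equation}

\emph{Step 1.} We show that for $j\ge1$ and $u\in(0,T/2)$,
\begin{equation}\label{step}
E^2_{j-1}(u)>0\ \Longrightarrow\ E^1_j(u)\ge0,
\end{equation}
and likewise with the kernels exchanged.
Let $\tau=T/2$ and $a=-(\theta/\eps)\mathbf 1_{[\tau,\tau+\eps]}$ with $\theta>0$.
For $s<\tau<t$ and $m\ge1$, the $m$-th term of the series for $R_a^1(t,s)$ is bounded by $\|k_1\|_\infty^{m+1}\theta^m/m!$.
As $\eps\downarrow0$, it tends to $k_1(t-\tau)k_1(\tau-s)k_1(0)^{m-1}(-\theta)^m/m!$.
Letting first $\eps\downarrow0$ and then $\theta\to\infty$, we get
\[
R^1_a(t,s)\to k_1(t-s)-\frac{k_1(t-\tau)k_1(\tau-s)}{k_1(0)}.
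\]
On a symmetric configuration, the determinant of this limit is $G^1(0,u_1,\dots,u_j)/k_1(0)$. So \eqref{coh} yields
\[
G^1(0,u_1,\dots,u_j)\,G^2(u_1,\dots,u_j)\ge0.
\]
Now take $(u_1,\dots,u_j)=(\eps,2\eps,\dots,(j-1)\eps,u)$. After forming forward differences of rows and columns,
the two factors become $\eps^{j(j-1)}(E_j^1(u)+o(1))$ and $\eps^{(j-1)(j-2)}(E^2_{j-1}(u)+o(1))$. This proves \eqref{step}.

\medskip

\emph{Step 2.} Let $k$ be either kernel, and suppose that $\Delta_1,\dots,\Delta_j>0$.
There is a monic differential operator $\mathcal L$ of order $j$, with constant real coefficients, such that $\mathcal Lk(t)=O(t^j)$.
Let $\bar k$ solve $\mathcal L\bar k=0$ with the same derivatives of orders $0,\dots,j-1$ at the origin as $k$.
Then $r=k-\bar k$ is $O(t^{2j})$, so $k$ and $\bar k$ have the same matrix $M_j$.
The components of $\bar v(u)=(\bar k^{(p)}(u))_{0\le p<j}$ form a basis of $\ker\mathcal L$, since their Wronskian at $0$ is $\Delta_j$.
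Expanding $\bar k(u+\cdot)$ in this basis gives
\begin{equation}\label{rank}
\bar k(u+u')=\bar v(u)^\top M_j^{-1}\bar v(u').
\end{equation}

Suppose that $r\equiv0$. Since $M_j$ is positive definite, \eqref{rank} shows that $k$ is a Laplace kernel.
The matrices $[k(u_p+u_l)]$ have rank at most $j$, so its measure has finite support, as in case (c).
By hypothesis (b), this can happen only if $k_1=k_2$, and then the proof is complete.

We may therefore assume that $r(t)=\beta t^\nu/\nu!+O(t^{\nu+1})$, with $\beta\ne0$ and $\nu\ge2j$.
Taylor's formula gives $M_j^{-1}\bar v(u)=(u^p/p!)_{0\le p<j}+O(u^j)$. Together with \eqref{rank}, this yields
\begin{align*}
\frac{E_j(u)}{\Delta_j}&=k(2u)-v_j(u)^\top M_j^{-1}v_j(u)
=r(2u)-2\sum_{p<j}\frac{u^p}{p!}\,r^{(p)}(u)+o(u^\nu)\\
&=\frac{\beta u^\nu}{\nu!}\Big[2^\nu-2\sum_{p<j}\binom\nu p\Big]+o(u^\nu).
\end{align*}
The bracket is positive because $\nu\ge2j$. Hence $E_j(u)\ne0$ for small $u>0$.
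Also $\mathcal Lk(u)=\mathcal Lr(u)\ne0$ for small $u>0$.

\medskip

\emph{Step 3.} We show by induction on $j$ that, for both kernels, $\Delta_1,\dots,\Delta_j>0$
and $E_{j-1}(u)>0$ for small $u>0$. This is true for $j=1$. Assume it for $j$.
By \eqref{step} and Step 2, both kernels have $E_j(u)>0$ for small $u>0$.
So $\Delta_{j+1}\ge0$ by \eqref{taylor}, and a second use of \eqref{step} gives $E_{j+1}(u)\ge0$ for small $u>0$.
Suppose that $\Delta_{j+1}=0$ for one kernel. The coefficient vector of $\mathcal L$ then lies in the null space of $M_{j+1}$,
and the corresponding row and column operations give
\[
E_{j+1}(u)=-\Delta_j\,(\mathcal Lk(u))^2<0
\]
for small $u>0$. This contradiction completes the induction.

Thus every $M_j$ is positive definite. Expanding $k$ in its Taylor series, we see that
$[k(u_p+u_l)]$ is positive semidefinite for all points $u_p$ in a fixed neighbourhood of $0$.
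So \eqref{laplace} holds on some interval $(0,\eps)$.
The integral over $\lambda\ge0$ is analytic on $(0,\infty)$.
Since $k$ is analytic on $[0,T]$, Landau's theorem shows that the integral over $\lambda<0$ converges up to $T$.
Hence \eqref{laplace} holds on $(0,T]$.
\end{proof}

\subsection{Random coefficients}

Let $W$ be a Brownian motion with natural filtration $(\mathcal F_t)$.

\begin{proposition}\label{prop:random}
Let $k_1,k_2$ be Laplace kernels satisfying {\rm(A1)}, neither of which is a constant multiple of one exponential.
There are bounded adapted processes $a,d$ and deterministic continuous functions $b,c\ge0$ such that
\[
X(t)=\int_0^tk_1(t-s)[aX-bY](s)\,ds,\qquad
Y(t)=\E\Big[\int_t^Tk_2(s-t)[cX+dY](s)\,ds\,\Big|\,\mathcal F_t\Big]
\]
has a nonzero bounded adapted solution.
\end{proposition}

\begin{proof}
Fix $0<s_2<s_1<\tau<\tau'<t_*<T$, and let $\chi=\theta\mathbf 1_{(\tau',T]}$.
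Write $\mathbf r^i_a=(R^i_a(t_*,s_1),R^i_a(t_*,s_2))^\top$. By (R3),
\[
\det(\mathbf r_0^i,\mathbf r^i_\chi)=\theta\int_{\tau'}^{t_*}k_i(t_*-u)
\big[k_i(t_*-s_1)k_i(u-s_2)-k_i(t_*-s_2)k_i(u-s_1)\big]du+O(\theta^2).
\]
The measure of $k_i$ has at least two points in its support, so $\log k_i$ is strictly convex and the bracket is negative.
Fix a small $\theta>0$ for which both determinants are negative.

Let $(a,d)=(\chi,0)$ if $W(\tau')>W(\tau)$, and $(a,d)=(0,\chi)$ otherwise.
Let $N$ be the random kernel \eqref{N} with $\kappa=0$. As a nonnegative $c\in C_c(\tau',T)$ tends weakly to $\delta_{t_*}$,
\[
\det[\E N(s_j,s_l)]\to\det\tfrac12\big[\mathbf r^2_0(\mathbf r^1_\chi)^\top+\mathbf r^2_\chi(\mathbf r^1_0)^\top\big]
=-\tfrac14\det(\mathbf r_0^1,\mathbf r^1_\chi)\det(\mathbf r_0^2,\mathbf r^2_\chi)<0.
\]
Fix $c$ for which the determinant is negative, and apply Lemma \ref{lem:fred} to $K=\E N$ on $[0,\tau]^2$.
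With the resulting $b$ and $Y_0$, let $(X,\hat Y)$ be given pathwise by \eqref{null}, and put $Y(t)=\E[\hat Y(t)|\mathcal F_t]$.
The pair $(a,d)$ is independent of $\mathcal F_\tau$ and is $\mathcal F_{\tau'}$-measurable.
Hence $Y=Y_0$ on $[0,\tau]$ and $Y=\hat Y$ on $[\tau',T]$.
So $bY=bY_0$ and $d(s)Y(s)=d(s)\hat Y(s)$, and $(X,Y)$ is the required solution.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[Fractional Two-Point Problems of Different Orders]
For $\alpha,\beta>0$ consider
\[
\left\{\begin{aligned}
X(t)&=x_0+\int_0^t\frac{(t-s)^{\alpha-1}}{\Gamma(\alpha)}f(s,X(s),Y(s))\,ds,\\
Y(t)&=y_T+\int_t^T\frac{(s-t)^{\beta-1}}{\Gamma(\beta)}g(s,X(s),Y(s))\,ds.
\end{aligned}\right.
\]
For $\alpha,\beta\le1$, this is the integral form of a system with a left Caputo derivative of order $\alpha$,
a right Caputo derivative of order $\beta$, and boundary values $X(0)=x_0$, $Y(T)=y_T$.
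\emph{The system is uniquely solvable for all $x_0,y_T$ and all $f,g$ satisfying {\rm(A2)} if and only if
$\alpha\le1$ and $\beta\le1$.}
Sufficiency follows from Theorem \ref{thm:suff} with $h=0$ and $\gamma=0$.
Necessity follows from Lemmas \ref{lem:minors} and \ref{lem:vanish}.
\end{example}

\begin{example}[Time-Inconsistent Control with Memory]\label{ex:ti}
We return to \eqref{state}--\eqref{cost}. Let $x$ be continuous, and let $k$ be a Laplace kernel with $k(t)\le Lt^{\alpha-1}$,
where $\alpha\in(0,1]$, and $\alpha>\frac12$ unless $Q_T=0$.
Let $\ell(t)=\int_{[0,\infty)}e^{-rt}\pi(dr)$ for a probability measure $\pi$.
These are the weighted discount functions of \cite{EWZ}; they include $\ell(t)=(1+t)^{-p}$, $p>0$.
Assume that $Q$ and $Q_x$ are continuous, and that $Q(s,\cdot)$ and $Q_T$ are convex with uniformly Lipschitz derivatives.

Let $u^{t,\eps,v}$ equal $v\in\mathbb U$ on $[t,t+\eps)$ and $u$ elsewhere.
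A measurable control $u$ is an \emph{open-loop equilibrium} if, for almost every $t$ and all $v\in\mathbb U$,
\[
\liminf_{\eps\downarrow0}\ \eps^{-1}\big[J(t;u^{t,\eps,v})-J(t;u)\big]\ge0.
\]
\emph{For every $T$ there is exactly one open-loop equilibrium, up to null sets.}

To see this, fix $u$ and $t<T$, and let $\xi$ be the change of the state caused by the spike.
Then $\|\xi\|_\infty=O(\eps^\alpha)$, $\|\xi\|_{L^1}=O(\eps)$ and $\xi(T)=O(\eps)$.
So the terms of the cost that are quadratic in $\xi$ are $o(\eps)$. By Fubini's theorem, the linear terms equal
\[
\int_t^{t+\eps}(v-u(r))\Big[\int_r^T\ell(s-t)k(s-r)Q_x(s,X(s))\,ds+\ell(T-t)k(T-r)Q_T'(X(T))\Big]dr.
\]
As $r\downarrow t$, the bracket tends to the value $Y(t)$ defined by the second line of \eqref{equil}.
At each Lebesgue point $t$ of $u$, the difference quotient therefore converges to
$(v-u(t))Y(t)+\frac12(v^2-u(t)^2)$.
Hence $u$ is an equilibrium if and only if $u=\Pi(-Y)$ almost everywhere, that is,
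if and only if it comes from a solution of \eqref{equil}.
The product $\ell k$ is a Laplace kernel with measure $\pi*\mu$, and $\ell k\le k$.
The coefficients $f=\Pi(-y)$, $g=Q_x$ and $h=Q_T'$ satisfy (A2), so Theorem \ref{thm:suff} applies.
\end{example}

\section{Conclusion}

For scalar deterministic FBVIEs satisfying (A1) and (A2), the monotonicity condition can be dropped
when both kernels are Laplace transforms of positive measures.
In the singular and analytic classes of Theorem \ref{thm:nec}, no other kernels have this property, up to a common sign.
Both directions come from the signs of minors.
We have not classified the remaining pairs, such as bounded non-analytic kernels,
or a finite sum of exponentials paired with a general kernel.
Proposition \ref{prop:random} shows that a stochastic theory will need more than sign conditions.

\begin{thebibliography}{99}

\bibitem{AMP} E. Abi Jaber, E. Miller, and H. Pham,
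{\it Linear-quadratic control for a class of stochastic Volterra equations: solvability and approximation},
Ann. Appl. Probab., {\bf31} (2021), 2244--2274.

\bibitem{Akh} N. I. Akhiezer,
{\it The Classical Moment Problem and Some Related Questions in Analysis},
Oliver \& Boyd, Edinburgh, 1965.

\bibitem{EWZ} S. Ebert, W. Wei, and X. Y. Zhou,
{\it Weighted discounting---on group diversity, time-inconsistency, and consequences for investment},
J. Econom. Theory, {\bf189} (2020), 105089.

\bibitem{FMP} N. Fontana, M. Martini, and H. Pham,
{\it Linear-quadratic mean field games with Volterra dynamics},
arXiv:2610.37622, 2026.

\bibitem{GK} I. C. Gohberg and M. G. Kre\u{\i}n,
{\it Theory and Applications of Volterra Operators in Hilbert Space},
American Mathematical Society, Providence, 1970.

\bibitem{GS} C. Grussler and R. Sepulchre,
{\it Variation diminishing linear time-invariant systems},
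Automatica, {\bf136} (2022), 109985.

\bibitem{Ham} Y. Hamaguchi,
{\it Small-time solvability of a flow of forward-backward stochastic differential equations},
Appl. Math. Optim., {\bf84} (2021), 567--588.

\bibitem{HLY} S. Han, P. Lin, and J. Yong,
{\it Causal state feedback representation for linear quadratic optimal control problems of singular Volterra integral equations},
arXiv:2109.07720, 2021.

\bibitem{HJZ} Y. Hu, H. Jin, and X. Y. Zhou,
{\it Time-inconsistent stochastic linear-quadratic control},
SIAM J. Control Optim., {\bf50} (2012), 1548--1572.

\bibitem{HP} Y. Hu and S. Peng,
{\it Solution of forward-backward stochastic differential equations},
Probab. Theory Related Fields, {\bf103} (1995), 273--283.

\bibitem{Lax} P. D. Lax,
{\it Functional Analysis}, Wiley, New York, 2002.

\bibitem{LWY} W. Li, H. Wang, and J. Yong,
{\it Solvability of coupled forward-backward Volterra integral equations},
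arXiv:2412.04268, 2024.

\bibitem{Loe} C. Loewner,
{\it On totally positive matrices}, Math. Z., {\bf63} (1955), 338--340.

\bibitem{MPY} J. Ma, P. Protter, and J. Yong,
{\it Solving forward-backward stochastic differential equations explicitly---a four step scheme},
Probab. Theory Related Fields, {\bf98} (1994), 339--359.

\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang, and J. Zhang,
{\it On well-posedness of forward-backward SDEs---a unified approach},
Ann. Appl. Probab., {\bf25} (2015), 2168--2214.

\bibitem{MS} M. Margaliot and E. D. Sontag,
{\it Revisiting totally positive differential systems: a tutorial and new results},
Automatica, {\bf101} (2019), 1--14.

\bibitem{PW} S. Peng and Z. Wu,
{\it Fully coupled forward-backward stochastic differential equations and applications to optimal control},
SIAM J. Control Optim., {\bf37} (1999), 825--843.

\bibitem{Pos} A. Postnikov,
{\it Total positivity, Grassmannians, and networks}, arXiv:math/0609764, 2006.

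\bibitem{Sch} B. Schwarz,
{\it Totally positive differential systems}, Pacific J. Math., {\bf32} (1970), 203--229.

\bibitem{VZ} F. Viens and J. Zhang,
{\it A martingale approach for fractional Brownian motions and related path dependent PDEs},
Ann. Appl. Probab., {\bf29} (2019), 3489--3540.

\bibitem{WYZhang} H. Wang, J. Yong, and J. Zhang,
{\it Path dependent Feynman--Kac formula for forward backward stochastic Volterra integral equations},
Ann. Inst. Henri Poincar\'e Probab. Stat., {\bf58} (2022), 603--638.

\bibitem{WYZhou} H. Wang, J. Yong, and C. Zhou,
{\it Linear-quadratic optimal controls for stochastic Volterra integral equations: causal state feedback and path-dependent Riccati equations},
SIAM J. Control Optim., {\bf61} (2023), 2595--2629.

\bibitem{Wid} D. V. Widder,
{\it The Laplace Transform}, Princeton University Press, Princeton, 1941.

\bibitem{Yong} J. Yong,
{\it Finding adapted solutions of forward-backward stochastic differential equations: method of continuation},
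Probab. Theory Related Fields, {\bf107} (1997), 537--572.

\end{thebibliography}
\end{document}
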